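\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Hm{\mathcal H}

\title[Lower bounds for chamber nets]{Lower bounds for confidence nets built from chambers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mirrors of a finite reflection group cut the parameter space of a linear model into convex cells. A chamber net labels the chambers so that, whatever the data, each label belongs to at most one cell. Each label then has an exact coverage probability. For one parameter, the nets of Francis, Stehl\'{\i}k and Wynn use just as many labels as there are cells. We show that this fails for two parameters. For straight-line regression at $n$ distinct points, under the group $B_n$ or $D_n$, there are $O(n^4)$ cells but every chamber net has $\Omega(n^5)$ labels. This order is attained for equally spaced points. For the group of sign changes and polynomial regression with a fixed number $k$ of coefficients at $r$ points, the least ratio of labels to cells has order $r^{k(k-1)/2}$ as the number of replications tends to infinity. In the same limit there are three-parameter designs for which the ratio is at least doubly exponential in $r$.
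\end{abstract}

\maketitle

\section{Introduction}

The order statistics of a sample divide the line into intervals, each of which covers the median with a known probability. For a symmetric distribution the same is true of the pairwise means, and of Hartigan's subsample means \cite{Har}. Francis, Stehl\'{\i}k and Wynn \cite{FSW} call such a division a \emph{confidence net}, and they construct nets from finite reflection groups. As the parameter varies, the residual vector passes through a gallery of chambers. The gallery depends on the data, but the position that a given chamber occupies in it does not. Coverage probabilities can therefore be found by counting chambers, and the answer is a quotient of Poincar\'e polynomials.

The long-term aim stated in \cite{FSW} is a theory of nets based on chambers for several parameters. This paper measures an obstruction to that aim. The mirrors still cut the parameter space into cells, but a chamber no longer has a fixed position among them. To keep exact coverage with one cell per set, many more sets must be declared than there are cells. Most of the declared sets are then empty, whatever the data.

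We define the nets in Section~\ref{sec:nets} and construct examples in Section~\ref{sec:cones}. The main results are in Section~\ref{sec:main}. Write $N$ for the largest number of cells and $\chi$ for the least number of sets in a net. With one parameter, $\chi=N$. Theorem~\ref{thm:main} shows that for a straight line fitted at $n$ distinct points, under $B_n$ or $D_n$,
\[
N=O(n^4)\qquad\text{and}\qquad \chi=\Omega(n^5).
\]
An explicit net attains the second bound when the points are equally spaced. Theorem~\ref{thm:rep} treats designs in which $r$ points are each replicated many times. For sign changes and polynomial models it gives the order of $\chi/N$ in every dimension. It also shows that with three parameters $\chi/N$ can be doubly exponential in $r$.

The number $\chi$ is a chromatic number. For the group of sign changes, the graph is the separation graph of Galashin and Postnikov \cite{GP}. For a straight line it is the strong separation graph of Leclerc and Zelevinsky \cite{LZ}. Those authors study its cliques, the largest of which have exactly $N$ vertices \cite[Theorem~2.7]{GP}. So cliques cannot give our bounds. To our knowledge, no lower bound of larger order than $N$ was known in any of the cases treated here.

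The proof of Theorem~\ref{thm:main} occupies Sections~\ref{sec:chains} and~\ref{sec:proof}. The closest earlier result is the theorem of Gunby, He, Narayanan and Spiro \cite{GHNS} that an antichain of subsets of a $d$-set with minimum Hamming distance $2\ell+1$ has $O_\ell(2^dd^{-\ell-1/2})$ members. It is a combinatorial form of an inequality of Hal\'asz \cite{Hal}. We need a version for products of several posets, with weights as in Lubell's chain argument \cite{Lub}. Such weighted inequalities are known without the distance condition; see \cite{ACS}. We obtain the extra factor from Bessel's inequality, in place of the shadow argument of \cite{GHNS}.

Theorem~\ref{thm:rep} is proved in Sections~\ref{sec:asym} and~\ref{sec:proofrep}, by studying tangent spaces to limits of label classes. Engel, Mitsis, Pelekis and Reiher \cite{EMPR} use tangent spaces and projections in a related way for antichains, which have codimension one. In higher codimension the tangent spaces turn out to realise the oriented matroid of the design. This lets us use the configurations of Goodman, Pollack and Sturmfels \cite{GPS}.

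\section{Confidence nets}\label{sec:nets}

Let $L$ be a $k$-dimensional subspace of $\R^n$, and let $Y=\theta+Z$ with $\theta\in L$ unknown. Let $G$ be a finite reflection group acting on $\R^n$. Its \emph{chambers} are the open cones cut out by its mirrors. As in \cite{FSW}, we assume that $Z$ lies in each chamber with probability $1/|G|$. For data $y$, the \emph{cell} of a chamber $C$ is
\[
S_C(y)=\{\theta\in L: y-\theta\in C\}.
\]
Let $N$ be the maximum, over $y$, of the number of non-empty cells. If $G$ has $M$ mirrors, the usual bound for hyperplane arrangements gives
\begin{equation}\label{eq:N}
N\le\sum_{j=0}^k\binom Mj .
\end{equation}

\begin{defn}
A \emph{chamber net} is a map $u$ from the chambers onto a set of labels such that, for every $y$ and every label $j$, at most one chamber in $u^{-1}(j)$ has a non-empty cell. The set $U_j(y)$ is the closure of that cell, and is empty if there is no such cell. The least number of labels in a chamber net is denoted by $\chi$.
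\end{defn}

With probability one the sets $U_j(Y)$ fill $L$ and have disjoint interiors, and
\[
\operatorname{prob}\{U_j(Y)\ni\theta\}=|u^{-1}(j)|/|G| .
\]
This is the construction of \cite[Sections 2 and 3]{FSW}, in which each non-empty cell equals the set named by the label of its chamber. Allowing empty sets only strengthens our lower bounds.

Say that distinct chambers $C,C'$ \emph{conflict} if $z\in C$ and $z+\theta\in C'$ for some $z\in\R^n$ and $\theta\in L$. A chamber net is precisely a proper colouring of the conflict graph, and $\chi\ge N$. Since chambers are open, it makes no difference if the definition is imposed only for Lebesgue-almost every $y$.

We consider the group $A_1^n$ of sign changes and the classical groups $A_{n-1}$, $B_n$ and $D_n$. The \emph{$k$-parameter polynomial model} at the points $x_1,\dots,x_n$ is
\[
L=\{(p(x_1),\dots,p(x_n)):\deg p<k\}.
\]
The chambers of $A_{n-1}$ do not detect an intercept, so for that group we take $\deg p\le k$ and $p(0)=0$ instead. A matrix with $k$ columns is in \emph{general position} if any $k$ of its rows are independent. We write $[d]=\{1,\dots,d\}$. Implied constants depend only on $k$.

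\section{Reflection groups and cones}\label{sec:cones}

We begin with constructions. They rest on a monotonicity argument that is familiar from rank regression \cite{Jae} and from zonotopal tilings.

\begin{lem}\label{lem:label}
Fix coordinates on $L$, and choose one root $\alpha$ for each mirror, regarded as a linear form. Let $v_\alpha\in\R^k$ be a positive multiple of the restriction of $\alpha$ to $L$. Then $u(C)=\sum_{\alpha<0\text{ on }C}v_\alpha$ is a chamber net.
\end{lem}

\begin{proof}
Suppose that $z\in C$ and $z+\theta\in C'\ne C$. Each root that changes sign contributes $|v_\alpha\cdot\theta|>0$ to $(u(C)-u(C'))\cdot\theta$, and the other roots contribute nothing.
\end{proof}

For $k=1$ we may take every $v_\alpha$ to be $0$ or $1$. The label is then the position in the gallery, as in \cite{FSW}, and $\chi=N$.

\subsection{The group of sign changes}
Identify a chamber of $A_1^n$ with the set $S$ of its negative coordinates. Distinct sets $S,S'$ conflict exactly when some $\theta\in L$ is positive on $S\setminus S'$ and negative on $S'\setminus S$. For the sufficiency, take $z_i=-\theta_i/2$ on these two sets and $|z_i|$ large elsewhere.

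In a polynomial model this condition depends only on the order of the design points. If they take $r$ distinct values, we may suppose that the values are $1,\dots,r$. Lemma~\ref{lem:label} then gives the label $\sum_{i\in S}(1,x_i,\dots,x_i^{k-1})$. The chamber counts have generating function
\[
\prod_{i=1}^n\Bigl(1+q_0\,q_1^{x_i}\cdots q_{k-1}^{x_i^{k-1}}\Bigr),
\]
and counting the possible exponents gives
\begin{equation}\label{eq:upper}
\chi\le 2^kn^kr^{k(k-1)/2}.
\end{equation}

A gap between $\chi$ and $N$ appears already for a straight line at four distinct points, where $N=11$. The eight initial and final segments of $[4]$ conflict with all other sets. The remaining sets are $2$, $3$, $13$, $14$, $23$, $24$, $124$ and $134$. Complementary pairs of these can share a label, but no three can. Thus $\chi=8+4=12$.

\subsection{The classical groups}\label{sec:classical}
Take $k=2$ and equally spaced points. An affine change of $x$ does not alter the conflict graph, so let $x_i=i$. For $B_n$, assign $(2,i+j)$ to the root $e_i+e_j$ for $i\le j$, and $(0,1)$ to $e_j-e_i$ for $i<j$. The label of the chamber containing $z$ is
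\[
\sum_{i\le j,\ z_i+z_j<0}(2,i+j)\ +\sum_{i<j,\ z_j<z_i}(0,1).
\]
Its first coordinate is twice the label of the one-parameter $B_n$ net of \cite{FSW}. For $D_n$, omit the terms with $i=j$. For $A_{n-1}$, assign $(1,i+j)$ to $e_j-e_i$. In each case the two coordinates take $O(n^2)$ and $O(n^3)$ values, so $\chi=O(n^5)$.

\section{The main results}\label{sec:main}

The first theorem shows, in particular, that the two-parameter nets above have the smallest possible order.

\begin{thm}\label{thm:main}
Fix $k\ge2$ and let $n\to\infty$.
\begin{enumerate}
\item Let $G$ be $A_{n-1}$, $B_n$ or $D_n$. For the two-parameter polynomial model at any $n$ distinct points, $N=O(n^4)$ and $\chi=\Omega(n^5)$. For equally spaced points, $\chi=\Theta(n^5)$.
\item For the same groups and the $k$-parameter polynomial model at $n$ equally spaced points, $N=O(n^{2k})$ and $\chi=\Omega(n^{2k+\lfloor k/2\rfloor})$.
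\item Let $G=A_1^n$, and let $L$ be the column space of any $n\times k$ matrix in general position. Then $N=O(n^k)$ and $\chi=\Omega(n^{k+\lfloor k/2\rfloor})$. For a straight line at distinct points, $\chi=\Theta(n^3)$.
\end{enumerate}
\end{thm}

In each of these models, for every chamber net and every data vector, the proportion of the sets $U_j(y)$ that are non-empty is therefore $O(1/n)$.

The second theorem shows that \eqref{eq:upper} has the right order in every dimension under heavy replication, and that other designs can be far worse.

\begin{thm}\label{thm:rep}
Consider designs with $r$ distinct points, each used $m$ times, so that $n=rm$.
\begin{enumerate}
\item Let $G=A_1^n$ and $r\ge k\ge2$. For the $k$-parameter polynomial model, the lower and upper limits of $\chi/N$ as $m\to\infty$ are both $\Theta(r^{k(k-1)/2})$.
\item There is a constant $c>0$ with the following property. For every large $r$ there are $r$ points $(x,x')$ in the plane such that, for the model $\theta_0+\theta_1x+\theta_2x'$ and each of the groups $A_1^n$, $B_n$ and $D_n$,
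\[
\liminf_{m\to\infty}\chi/N\ge 2^{2^{cr}}.
\]
\end{enumerate}
\end{thm}

\section{Chains, codes and chambers}\label{sec:chains}

Let $P(d,h)$ be the set of pairs $(s,S)$ with $s\in\{0,\dots,h-1\}$, $S\subset[d]$ and $d/3\le|S|\le2d/3$. Put $(s,S)\le(s',S')$ if $s<s'$, or if $s=s'$ and $S\subseteq S'$. For $\ell\ge1$, define a graph on $P(d,h)^k$ by joining distinct $\xi$ and $\xi'$ in either of two cases:
\begin{enumerate}
\item[(a)] $\xi_j$ and $\xi'_j$ are comparable for every $j$ (the direction may depend on $j$);
\item[(b)] $\xi$ and $\xi'$ differ in just one coordinate, where they equal $(s,S)$ and $(s,S')$ with $|S\triangle S'|\le2\ell$.
\end{enumerate}
We first bound the independent sets of this graph, and then find the graph among the chambers.

\subsection{An inequality for antichain codes}

\begin{prop}\label{prop:lym}
Let $d\ge3\ell$, and let $F$ be an independent set in this graph. Writing $\xi_j=(s_j,S_j)$, we have
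\[
\sum_{\xi\in F}\ \prod_{j=1}^k\binom d{|S_j|}^{-1}\le 2k\,(2\ell)^k\,\ell!\,(3/d)^\ell .
\]
Consequently, for $\ell\le k$, the graph has chromatic number $\Omega(h^kd^{k+\ell})$.
\end{prop}

The proof needs a lemma on projections. All norms in this subsection are $L^2$ norms.

\begin{lem}\label{lem:proj}
Let $X^-\subset X\subset X^+$ be a uniformly random chain of subsets of $[d]$ with three given sizes. Let $Q$ be the orthogonal projection onto the space of sums $g(X^-)+g'(X^+)$. For every function $f$ of $X$,
\[
\|Qf\|^2\le\|\E(f\mid X^-)\|^2+\|\E(f\mid X^+)\|^2 .
\]
\end{lem}

\begin{proof}
The two operators $f\mapsto\E(\E(f\mid X^\pm)\mid X)$ are positive semidefinite contractions. They commute with permutations of $[d]$, so the $(S,S')$ entry of their product depends only on $|S\cap S'|$. The product is thus symmetric, and the operators commute. Take a common orthonormal eigenbasis $(f_i)$, with eigenvalues $a_i$ for $X^-$ and $b_i$ for $X^+$. Put $g_i=\E(f_i\mid X^-)$ and $g_i'=\E(f_i\mid X^+)$. Since $X^-$ and $X^+$ are conditionally independent given $X$,
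\begin{gather*}
\langle f_i,g_j\rangle=\langle g_i,g_j\rangle=a_i\delta_{ij},\qquad
\langle f_i,g'_j\rangle=\langle g'_i,g'_j\rangle=b_i\delta_{ij},\\
\langle g_i,g'_j\rangle=a_ib_i\delta_{ij}.
\end{gather*}
A function of $X^-$ orthogonal to every $g_i$ has conditional mean zero given $X$, so it is also orthogonal to every $f_i$ and $g_i'$. The analogous statement holds for $X^+$. Hence $Qf_i$ is the projection of $f_i$ onto the span of $g_i$ and $g_i'$, and these spans are mutually orthogonal. If $a_ib_i<1$, the inner products above give
\[
\|Qf_i\|^2=\frac{a_i+b_i-2a_ib_i}{1-a_ib_i}\le a_i+b_i .
\]
If $a_i=b_i=1$, the bound $\|Qf_i\|^2\le a_i+b_i$ is trivial. Now expand $f$ in the basis $(f_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lym}]
Put $\delta=\ell!\,(3/d)^\ell$. Split $F$ into $(2\ell)^k$ parts according to the residues of $|S_1|,\dots,|S_k|$ modulo $2\ell$. It suffices to bound the sum over one part by $2k\delta$, so fix the residues.

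Consider first a single coordinate. For each $s$, order $[d]$ uniformly at random and independently, and let $X_{s,t}$ be the set of the first $t$ elements. A \emph{site} is a pair $(s,t)$ with $t\in[d/3,2d/3]$ in the chosen residue class. At a site, let $Q_{s,t}$ be the projection onto the sums $g(X_{s,t-\ell})+g'(X_{s,t+\ell})$. Call $(1-Q_{s,t})f(X_{s,t})$ a \emph{residual} at that site.

A residual has mean zero, so it is orthogonal to functions of $X_{s',t'}$ for $s'\ne s$. It is also orthogonal to functions of $X_{s,t'}$ for $t'\ge t+\ell$. Indeed, it depends only on the chain up to time $t+\ell$, so by the Markov property such a function may be replaced by its conditional mean given $X_{s,t+\ell}$. Reversing time gives the same conclusion for $t'\le t-\ell$. Sites with the same $s$ are at least $2\ell$ apart. Hence a residual at one site is orthogonal to all functions of the set at any other site, and to all residuals there.

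Now take $k$ independent copies of this construction, one for each coordinate. For a $k$-tuple $\tau$ of sites, let $I_\tau$ be the indicator that the corresponding random element of $P(d,h)^k$ lies in $F$. Let $Q_j$ denote the projection at the site $\tau_j$, acting on the $j$th factor of the probability space, and put
\[
W_\tau=(1-Q_1)\cdots(1-Q_k)I_\tau .
\]
Expand the indicators as sums of product functions. The previous paragraph then shows that $W_\tau$ is orthogonal to the constants, and to $I_{\tau'}$ and $W_{\tau'}$ whenever $\tau'\ne\tau$. The $Q_j$ are commuting orthogonal projections, so
\[
\langle I_\tau,W_\tau\rangle=\|W_\tau\|^2\ge\|I_\tau\|^2-\sum_{j=1}^k\|Q_jI_\tau\|^2 .
\]

Fix all factors except the $j$th, and let $\tau_j=(s,t)$. By (b), at most one of the $\binom{d-t+\ell}{\ell}$ sets of size $t$ containing $X_{s,t-\ell}$ gives an element of $F$. The same is true of the $\binom{t+\ell}{\ell}$ sets of size $t$ inside $X_{s,t+\ell}$. Both conditional means of $I_\tau$ in Lemma~\ref{lem:proj} therefore lie in $[0,\delta]$. It follows that $\|Q_jI_\tau\|^2\le2\delta\,\E I_\tau$.

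By (a), the variable $\Lambda=\sum_\tau I_\tau$ takes only the values $0$ and $1$. Its mean $p$ is the sum we wish to bound, and $\langle\Lambda,W_\tau\rangle=\|W_\tau\|^2$. Bessel's inequality gives
\[
p=\|\Lambda\|^2\ge p^2+\sum_\tau\|W_\tau\|^2\ge p^2+(1-2k\delta)p ,
\]
so $p\le2k\delta$. The last assertion of the proposition follows because the whole vertex set has weight at least $(h\lfloor d/3\rfloor)^k$.
\end{proof}

\subsection{Interleavings}
A pair of sequences $a_1<\dots<a_d$ and $b_1<\dots<b_{2d}$, with no common term, has \emph{type} $(s,S)\in P(d,d)$ if exactly $i+s-1+\mathbf 1_S(i)$ of the $b$'s lie below $a_i$, for every $i$. Thus $a_i$ is next to $b_{i+s}$ in the combined order, and is above it exactly when $i\in S$. Since $S$ is non-empty and proper, different types give different orders.

\begin{lem}\label{lem:inter}
Let $(f_i)_{i\le d}$ and $(g_j)_{j\le2d}$ be weakly monotone sequences, each in either direction, with $f_i>g_j$ for all $i,j$. If $(s,S)\le(s',S')$ in $P(d,d)$, then there is a pair $(a,b)$ of type $(s,S)$ such that $(a+f,b+g)$ has type $(s',S')$.
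\end{lem}

\begin{proof}
Suppose that $s=s'$, and put $c_i=f_i-g_{i+s}$. Space the $b_j$ widely. Let $a_i-b_{i+s}$ be $c_i$, $-c_i/2$ or $-2c_i$ according as $i\in S$, $i\in S'\setminus S$ or $i\notin S'$. This gives the two required types.

Now suppose that $t=s'-s>0$. Subtracting a common constant, we may assume that $f>0>g$. Extend both sequences to $\mathbb Z$ by repeating their end values. There is a strictly increasing sequence $\phi$ with $\phi_{i+t}-\phi_i=f_i$. To see this for non-decreasing $f$, take $\phi$ linear for very negative $i$ and continue by the recursion. The gap $\phi_{i+t+1}-\phi_{i+t}$ then exceeds $\phi_{i+1}-\phi_i$ by $f_{i+1}-f_i\ge0$, so all gaps are positive. For non-increasing $f$, start from the other end. In the same way there is a strictly increasing $\psi$ with $\psi_j-\psi_{j-t}=-g_j$. Put
\[
a_i=\phi_i+\psi_{i+s},\qquad b_j=\phi_{j-s}+\psi_j .
\]
Then $a_i+f_i=\phi_{i+t}+\psi_{i+s}$ and $b_j+g_j=\phi_{j-s}+\psi_{j-t}$. All four sequences are strictly increasing, and
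\[
a_i=b_{i+s},\qquad a_i+f_i=b_{i+s'}+g_{i+s'}\qquad(1\le i\le d).
\]
The forms $b_{i+s}-b_{i+s'}$ are linearly independent, and hence so are the $2d$ forms $a_i-b_{i+s}$ and $a_i-b_{i+s'}$. A small perturbation of $(a,b)$ can therefore break these $2d$ ties in any prescribed directions.
\end{proof}

Put $\epsilon=1$ for $A_{n-1}$, and $\epsilon=-1$ for $B_n$ and $D_n$. A \emph{block} is a list of $3d$ distinct indices $\pi(1),\dots,\pi(3d)\in[n]$. It associates to $z\in\R^n$ the sequences
\[
a_i(z)=z_{\pi(2d+i)}\quad(i\le d),\qquad b_j(z)=\epsilon z_{\pi(j)}\quad(j\le2d).
\]
Call $\theta\in L$ \emph{positive} on the block if $f=a(\theta)$ and $g=b(\theta)$ satisfy the hypotheses of Lemma~\ref{lem:inter}. Call it \emph{negative} if $-\theta$ is positive.

Take $r$ disjoint blocks and $\xi\in P(d,d)^r$. Consider the points $z$ for which the unused coordinates and all the numbers $a_i(z),b_j(z)$ are positive and increase in the following order. The unused coordinates come first, in order of index. The blocks follow in turn, with block $j$ arranged in type $\xi_j$. These points form a chamber of $B_n$. Let $C(\xi)$ be the chamber of $G$ containing it. Each equation $a_i(z)=b_j(z)$ defines a mirror of $G$, so the map $\xi\mapsto C(\xi)$ is injective.

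\begin{lem}\label{lem:conflict}
For $\xi\ne\xi'$, the chambers $C(\xi)$ and $C(\xi')$ conflict in each of the following cases.
\begin{enumerate}
\item There is a $\theta\in L$ such that, for every $j$, either $\theta$ is positive on block $j$ and $\xi_j\le\xi'_j$, or $\theta$ is negative on block $j$ and $\xi_j\ge\xi_j'$.
\item They differ in just one block, where the types are $(s,S)$ and $(s,S')$, and the forms $a_i-b_{i+s}$ for $i\in S\triangle S'$ are linearly independent on $L$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Apply Lemma~\ref{lem:inter} in each block, exchanging the roles of $z$ and $z+\theta$ where $\theta$ is negative. Make the unused coordinates large and widely spaced. Then translate the two sequences of each block by a common constant, large enough to put the blocks in order for both $z$ and $z+\theta$.

(2) Choose $\theta$ so that $a_i(\theta)-b_{i+s}(\theta)$ is $2$ on $S'\setminus S$ and $-2$ on $S\setminus S'$. Choose $z$ in the order prescribed by $\xi$, with these differences equal to $-1$ and $1$ respectively. Make every other gap in the order, and the smallest term, very large. Adding $\theta$ reverses exactly the required pairs.
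\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The bounds on $N$ follow from \eqref{eq:N}, and the upper bounds on $\chi$ were given in Section~\ref{sec:cones}. For the lower bounds put $\ell=\lfloor k/2\rfloor$.

\begin{proof}[Proof of parts (1) and (2)]
Order the design points and take $k$ consecutive runs of $\lfloor n/k\rfloor$ points. For each $\sigma\in\{\pm\}^k$, choose a polynomial $q_\sigma$ of degree less than $k$ that has sign $\sigma_j$ throughout the interval spanned by run $j$. Put $p_\sigma=q_\sigma$ for $B_n$ and $D_n$, and $p_\sigma(x)=\int_0^xq_\sigma$ for $A_{n-1}$.

These polynomials have fewer than $k2^k$ turning points in total. So, for some $d=\Omega(n)$, each run contains $3d$ consecutive points on which every $p_\sigma$ is monotone. Use these points, in increasing order, as block $j$. The vector $p_\sigma\in L$ is positive or negative on block $j$ according to $\sigma_j$. By Lemma~\ref{lem:conflict}(1), every edge of kind (a) in $P(d,d)^k$ is a conflict.

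For edges of kind (b), fix a block and a value of $s$. The form $a_i-b_{i+s}$ is
\[
p\longmapsto p(x)-\epsilon p(x'),
\]
where $x>x'$ are design points that both increase strictly with $i$. If $k=2$, then in the monomial basis this form is a non-zero multiple of $(2,x+x')$ for $B_n$ and $D_n$, and of $(1,x+x')$ for $A_{n-1}$. Any two of the forms are therefore independent.

If $k$ is arbitrary and the points are equally spaced, then $x=x'+c$ with $c>0$ independent of $i$. The map $p\mapsto p(\,\cdot+c)-\epsilon p$ takes the polynomials of the model isomorphically onto those of degree less than $k$. The forms become evaluations at distinct points, so any $k$ of them are independent.

In both cases Lemma~\ref{lem:conflict}(2) shows that every edge of kind (b) is a conflict. Proposition~\ref{prop:lym}, with $h=d$, gives $\chi=\Omega(d^{2k+\ell})$.
\end{proof}

\begin{proof}[Proof of part (3)]
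Start with $k$ disjoint sets of $\lfloor n/k\rfloor$ rows, viewed as points of $\R^k$. Treat each $\sigma\in\{\pm\}^k$ in turn, as follows. The ham sandwich theorem, applied to the first $k-1$ sets and $\{0\}$, gives a hyperplane through the origin that bisects those sets. Orient it so that side $\sigma_k$ contains at least as many points of the last set as the other side does. In set $j$, keep only the points strictly on side $\sigma_j$. The hyperplane contains fewer than $k$ rows, so a set of size $t$ keeps at least $t/2-k$ points.

After $2^k$ rounds, trim the sets to a common size $d=\Omega(n)$. For every $\sigma$ there is now a $\theta\in L$ with sign $\sigma_j$ throughout set $j$. Identify each set with $[d]$, and send $\xi\in P(d,1)^k$ to the union of its $k$ subsets. Edges of kind (a) are conflicts by construction. Edges of kind (b) are conflicts because any $2\ell\le k$ rows are independent. Proposition~\ref{prop:lym} gives $\chi=\Omega(d^{k+\ell})$.
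\end{proof}

Two sets $S,S'\subseteq[n]$ are \emph{strongly separated} if one of $S\setminus S'$ and $S'\setminus S$ lies entirely to the left of the other \cite{LZ}. This is the conflict relation for a straight line under sign changes.

\begin{cor}
The strong separation graph on the subsets of $[n]$ has chromatic number $\Theta(n^3)$ and independence number $\Theta(2^n/n^2)$.
\end{cor}

\begin{proof}
The first statement is Theorem~\ref{thm:main}(3). For the upper bound in the second, we may assume that $n=2d$, at the cost of a factor $2$. Apply Proposition~\ref{prop:lym} to the two halves of $[n]$, with $k=2$ and $h=\ell=1$. An independent set has $O\bigl(d^{-1}\binom d{\lfloor d/2\rfloor}^2\bigr)=O(2^n/n^2)$ members in $P(d,1)^2$, and only an exponentially small proportion of all sets lie outside $P(d,1)^2$. Conversely, Chebyshev's inequality shows that half of all sets have their label $(|S|,\sum_{i\in S}i)$ among $O(n^{1/2}\cdot n^{3/2})$ values. So some label is shared by $\Omega(2^n/n^2)$ sets.
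\end{proof}

\section{Some asymptotics}\label{sec:asym}

Let $V$ be an $r\times k$ matrix in general position, with $r>k$. A \emph{tope} of $V$ is an open orthant of $\R^r$ that meets the column space of $V$. We use two standard facts \cite{OM}. The number of topes is $2\sum_{j<k}\binom{r-1}j$. The set of topes determines the signs of the maximal minors of $V$, up to reversing all of them. We also use the following observation.
\begin{itemize}
\item[$(*)$] Every open orthant whose closure contains a non-zero vector $V\theta$ is a tope.
\end{itemize}
This holds because the rows on which $V\theta$ vanishes are independent.

Let $\mathcal K$ be the union of the closures of the topes. Let $\Gamma_m$ be the graph on $\{0,\dots,m\}^r$ in which distinct points are adjacent when their difference lies in $\mathcal K$. For a $k$-subset $I$ of $[r]$, write $A_I$ for the submatrix of $A$ formed by the rows in $I$. Write $\Hm$ for $(r-k)$-dimensional Hausdorff measure.

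\begin{lem}\label{lem:limit}
Let $F_m$ be independent in $\Gamma_m$, for $m$ in an infinite set. The measures $\nu_m=m^{k-r}\sum_{x\in F_m}\delta_{x/m}$ have a subsequential weak limit $\nu$. Its support $E$ lies in a Lipschitz graph of dimension $r-k$. For $\Hm$-almost every $x\in E$, let the columns of the $r\times k$ matrix $A=A(x)$ be an orthonormal basis of the normal space at $x$, and put $\mu=\min_I|\det A_I|$. Then:
\begin{enumerate}
\item $\nu(B)\le\int_{E\cap B}\mu\,d\Hm$ for every Borel set $B$.
\item At almost every point where $\mu>0$, the matrices $A$ and $V$ have the same topes.
\item Rescale the rows of $V$ by any positive numbers. Let the columns of $U$ be an orthonormal basis of the resulting column space, and let $\pi_U$ be the orthogonal projection along that space. For every compact $B$,
\[
\int_{E\cap B}|\det(U^TA)|\,d\Hm\le\Hm(\pi_UB).
\]
\end{enumerate}
\end{lem}

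\begin{proof}
We use Rademacher's theorem and the area formula \cite{Fed}. Every vector supported on a $k$-set $I$ lies in $\mathcal K$. Thus the map $\pi_I$ that deletes the coordinates in $I$ is injective on $F_m$. Hence the masses of the $\nu_m$ are bounded, a limit $\nu$ exists, and the image of $\nu$ under $\pi_I$ is dominated by Lebesgue measure.

Points of $E$ are limits of points of $F_m/m$, so their non-zero differences avoid the interior of $\mathcal K$. By $(*)$, that interior contains every non-zero vector in the column space of $U$. Compactness gives $c>0$ with $|\pi_U(x-x')|\ge c|x-x'|$ for $x,x'\in E$. So $\pi_U$ is injective on $E$, and $E$ is the graph of a Lipschitz function on $\pi_UE$. Extend this function to a Lipschitz function on the whole range of $\pi_U$. The Jacobian of $\pi_U$ on the tangent space $\ker A^T$ is $|\det(U^TA)|$, and the area formula gives (3).

Similarly, the Jacobian of $\pi_I$ is $|\det A_I|$, so
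\[
\nu(B)\le\Hm(\pi_I(E\cap B))\le\int_{E\cap B}|\det A_I|\,d\Hm .
\]
Partitioning $B$ according to the minimising $I$ gives (1).

For almost every $x\in E$, the point $\pi_Ux$ is a density point of $\pi_UE$ at which the Lipschitz function is differentiable. Every tangent vector at such an $x$ is a limit of rescaled differences of points of $E$. Hence $\ker A^T$ meets no tope of $V$. By the separation theorem, the closure of each tope of $V$ then contains a non-zero vector of the column space of $A$. If $\mu>0$, then $A$ is in general position, and $(*)$ shows that each tope of $V$ is a tope of $A$. The two matrices have equally many topes, which proves (2).
\end{proof}

For polynomial models we must show that $\mu$ is small. Call $w_1,\dots,w_r\in\R^k$ a \emph{Markov sequence} if, for each $j\le k$, the first $j$ coordinates of any $j$ consecutive vectors have positive determinant. The \emph{window} at $i$ is $w_i,\dots,w_{i+k-1}$, and we put
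\[
D_i=\frac{\det(w_i,\dots,w_{i+k-1})}{|w_i|\cdots|w_{i+k-1}|}.
\]

\begin{lem}\label{lem:minor}
For a Markov sequence and any non-empty $J\subseteq[r-k+1]$, we have $\min_{i\in J}D_i=O(|J|^{-k(k-1)/2})$.
\end{lem}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Put $\kappa=k(k-1)/2$. Rescale so that $w_i=(1,g_i)$, and define the \emph{steps} $\gamma_i=g_{i+1}-g_i$. They form a Markov sequence in $\R^{k-1}$. By multilinearity, for $i_1<\dots<i_k$,
\[
\det(w_{i_1},\dots,w_{i_k})=\sum_{i_1\le j_1<i_2\le\dots\le j_{k-1}<i_k}\det(\gamma_{j_1},\dots,\gamma_{j_{k-1}}).
\]
Inductively, all these minors are positive. The linear dependence among any $k+1$ of the $w_i$ therefore has alternating signs. Consequently each coordinate of $g_i$, as $i$ increases, crosses any level that it does not attain at most $k-1$ times.

For $t\ge0$, let $J_t$ consist of those $i\in J$ for which the shortest vector in the window has norm in $[2^t,2^{t+1})$. We claim that, if $J_t$ is non-empty,
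\begin{equation}\label{eq:Jt}
\min_{i\in J_t}D_i=O(2^{-t}|J_t|^{-\kappa}).
\end{equation}
Put $K=32k^4$. Expanding along the first coordinate gives $D_i\le k2^{-t}$ on $J_t$. This proves the claim when $|J_t|<kK$.

Otherwise put $\lambda=K2^t/|J_t|$, so that $\lambda\le2^t/k$. Call a step \emph{long} if its length exceeds $\lambda$ and one of its endpoints has norm less than $2^{t+2}$. In a long step, some coordinate sweeps an interval of length at least $\lambda/k$ inside $[-2^{t+3},2^{t+3}]$. By the bound on crossings, the total length swept in that range is at most $k^22^{t+4}$. There are thus at most $|J_t|/(2k)$ long steps, and at least half of the windows indexed by $J_t$ contain none.

In such a window every step has length at most $\lambda$, as we see by moving outwards from the shortest vector. Apply the induction hypothesis to the steps and to this half of $J_t$. For some $i\in J_t$ we obtain
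\[
\det(w_i,\dots,w_{i+k-1})=\det(\gamma_i,\dots,\gamma_{i+k-2})=O\bigl(\lambda^{k-1}|J_t|^{-(k-1)(k-2)/2}\bigr).
\]
The product of the norms is at least $2^{kt}$, so \eqref{eq:Jt} follows.

Let $D=\min_{i\in J}D_i$. By \eqref{eq:Jt}, $|J_t|=O((2^tD)^{-1/\kappa})$. Summing over $t$ gives $|J|=O(D^{-1/\kappa})$, as required.
\end{proof}

\begin{lem}\label{lem:vand}
Let $V$ have rows $(1,t_i,\dots,t_i^{k-1})$ with $t_i=i/r$, where $r$ is large in terms of $k$. If $A$ is an $r\times k$ matrix in general position with the same topes as $V$, then
\[
\min_I|\det A_I|=O\bigl(r^{-k(k+1)/2}\,|\det(V^TA)|\bigr).
\]
\end{lem}

\begin{proof}
The maximal minors of $A$ share one sign, so $V^TA$ is invertible by the Cauchy--Binet formula. Multiplying $A$ on the right, we may assume that $V^TA$ is the identity.

A column $(c_i)$ of $A$ lies in the closure of a tope of $V$. So there is a polynomial $p$ of degree less than $k$, with leading coefficient $\pm1$ and all roots in $[0,1]$, such that $c_ip(t_i)\ge0$ for all $i$. The sum $\sum_ic_ip(t_i)$ is a coefficient of $p$, and hence
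\[
\sum_i|c_i|\,|p(t_i)|\le2^k.
\]
The $k$ polynomials obtained from the $k$ columns have fewer than $k^2$ roots in total. At least $r/2$ of the $t_i$ are at distance at least $1/(8k^2)$ from all of them. The norms of the corresponding rows of $A$ sum to $O(1)$. Thus at least $r/4$ rows have norm $O(1/r)$.

Keep only these rows. Choose orthonormal coordinates in which, for every $j<k$, the last $j$ rows span the same space as the last $j$ axes. Then discard the last $k-1$ rows. A minor in the first $j$ coordinates of the remaining rows is a fixed non-zero multiple of a maximal minor of $A$, obtained by appending the last $k-j$ discarded rows. After changing the signs of some axes, the remaining rows therefore form a Markov sequence. Lemma~\ref{lem:minor} gives a minor of size $O(r^{-k}\cdot r^{-k(k-1)/2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rep}}\label{sec:proofrep}

Let $V$ be the matrix of distinct design rows. For $A_1^n$, send $x\in\{0,\dots,m\}^r$ to the set containing the first $x_i$ replicates of point $i$, for each $i$. This embeds $\Gamma_m$ in the conflict graph.

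For $B_n$ and $D_n$, make a block from the replicates of each point, with $d=\lfloor m/3\rfloor$. A vector of $L$ is constant on each block, and is positive or negative on it according to the sign of that constant. The poset $P(d,d)$ contains a chain with $d\lfloor d/3\rfloor$ elements. By Lemma~\ref{lem:conflict}(1), the conflict graph contains $\Gamma_{m'}$ with $m'\sim m^2/27$.

\begin{proof}[Proof of part (1)]
The cells are cut out by $r$ families of $m$ parallel hyperplanes, so $N\sim\binom rkm^k$. The upper bound follows from \eqref{eq:upper}. For the lower bound we may assume that $r$ is large, since $\chi\ge N$. We may also take $V$ as in Lemma~\ref{lem:vand}, since this does not change the topes. Let
\[
B=\bigl\{(\tfrac12,\dots,\tfrac12)^T+y+V\theta:\ V^Ty=0,\ |y|\le\tfrac14,\ \|\theta\|_\infty\le\tfrac1{4k}\bigr\}\subseteq[0,1]^r .
\]
If $U$ is an orthonormal basis of the column space of $V$, then
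\[
\operatorname{vol}B=(2k)^{-k}\det(V^TV)^{1/2}\,\Hm(\pi_UB).
\]
In an optimal colouring of $\Gamma_m$, let $F_m$ be a class with the most points in $mB$. Then
\[
\nu_m(B)\ge(\operatorname{vol}B+o(1))\,m^k/\chi(\Gamma_m).
\]
Apply Lemma~\ref{lem:limit} along a sequence on which $\chi(\Gamma_m)/m^k$ tends to its lower limit. Its three parts, together with Lemma~\ref{lem:vand}, give
\[
\nu(B)\le O(r^{-k(k+1)/2})\int_{E\cap B}|\det(V^TA)|\,d\Hm
\le O(r^{-k(k+1)/2})\operatorname{vol}B .
\]
As $B$ is closed, $\limsup\nu_m(B)\le\nu(B)$. Hence $\liminf\chi(\Gamma_m)/m^k=\Omega(r^{k(k+1)/2})$. Dividing by $\binom rk$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (2)]
The \emph{spread} of a planar configuration with no three points collinear is the ratio of the largest to the smallest area of a triangle that it spans. Goodman, Pollack and Sturmfels \cite{GPS} proved that there is a constant $c_1>0$ with the following property. For every large $r$ there is such a configuration of $r$ points for which every configuration with the same orientations of triples has spread at least $\rho=2^{2^{c_1r}}$. Let $V$ have rows $(1,x,x')$ for these points.

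Let $A$ be in general position with the same topes as $V$, and let $R$ be the ratio of its largest to its smallest absolute maximal minor. We claim that $27R^4\ge\rho$. Scale $A$ so that its minors have the signs of those of $V$, and absolute values in $[1,R]$. Take three edges of the convex hull of the configuration. For each edge, the determinant with the two corresponding rows of $A$ is a linear form. Suitably signed, it vanishes on those two rows and takes values in $[1,R]$ on the others. No point lies on all three edges, so the sum of the three forms takes values in $[1,3R]$ on all rows. Divide each row by its value. The result is a configuration in an affine plane, with the same orientations and with spread at most $R(3R)^3$. This proves the claim.

Let $F_m$ be a largest class in an optimal colouring of $\Gamma_m$, and pass to a limit as in part (1). In Lemma~\ref{lem:limit}(3), take $B=[0,1]^r$ and let the scale factors of the rows outside $I$ tend to zero. The column space tends to the coordinate space of $I$, so Fatou's lemma gives $\int_E|\det A_I|\,d\Hm\le1$. By the claim and the other two parts of that lemma,
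\[
\nu([0,1]^r)\le(27/\rho)^{1/4}\sum_I\int_E|\det A_I|\,d\Hm\le(27/\rho)^{1/4}\binom r3 .
\]
Thus $\liminf\chi(\Gamma_m)/m^3=\Omega(\rho^{1/4}r^{-3})$. By \eqref{eq:N}, $N=O(r^3m^3)$ for $A_1^n$, and $N=O(r^6m^6)$ for $B_n$ and $D_n$. The embeddings above now give $\liminf\chi/N=\Omega(\rho^{1/4}r^{-9})$ for all three groups. The theorem follows for any $c<c_1$.
\end{proof}

\section{Conclusions and further work}

The one-parameter nets of \cite{FSW} have three properties at once: each set is a single cell, its coverage probability is a count of chambers, and no set is empty. For the models of Theorem~\ref{thm:main} with $n$ large, the first two properties force almost all the sets to be empty. Our bounds do not apply to regions formed as unions of cells, such as those obtained by inverting the sign test of Daniels \cite{Dan}. Nor do they apply to nets whose boundaries are not mirrors.

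Two gaps remain. For the classical groups and two parameters, we do not know whether irregularly spaced points can require more than order $n^5$ labels. For sign changes and polynomial models with $k\ge3$ and no replication, we have shown only that $\chi/N$ lies between the orders $n^{\lfloor k/2\rfloor}$ and $n^{k(k-1)/2}$. Theorem~\ref{thm:rep}(1) suggests the larger exponent, but its proof needs the limit $m\to\infty$.

\end{document}
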